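# The evaluation complexity of the optimal approximation error approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal approximation error (OAE) approach of Schneider and Helin tunes the mean and covariance of a surrogate Gaussian likelihood to minimise the expected Kullback–Leibler error of the posterior. We determine how many model evaluations this takes in the worst case. The data dimension $m$ is fixed, the surrogate takes values in the unit cube, the model error is sub-Gaussian at the noise level $\delta$, and the parameters range over a compact set scaled by $\delta$. With $M$ evaluations of the accurate model and $N\ge M$ of the surrogate, the threshold is $N\log M\asymp\delta^{-m}$. Below it, there is a random problem with Gaussian prior on which OAE improves on the enhanced error approach by $m/100$ nats on average, while no adaptive algorithm improves on it by more than an arbitrarily small constant. Above it, once $M$ exceeds a constant, a debiased Monte Carlo estimator reaches the OAE optimum to any prescribed accuracy. We also show that the regularised double-loop objective can be unbounded below when it uses fewer than $c\,\delta^{-m}$ inner samples, even for an exact surrogate.

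## 1 Introduction

Let an unknown $x$ in a separable Banach space $X$ have prior $\mu_0$ and be observed through
$$
y=A(x)+\delta\epsilon,\qquad \epsilon\sim\mathcal N(0,I_m).
$$
When $A$ is expensive, the approximation error model [2, 3] runs the inference with a surrogate $\widehat A$ and the likelihood $\mathcal N(\widehat A(x)+\xi,G^{-1})$. The classical choice of $\theta=(\xi,G)$ is the *enhanced error approach* (EEA). Its parameter $\theta_*$ consists of the mean and inverse covariance of $y-\widehat A(x)$.

Schneider and Helin [1] propose instead to minimise the expected Kullback–Leibler divergence between the true and surrogate posteriors. Up to an additive constant, this *optimal approximation error* (OAE) objective is
$$
\mathcal J(\theta)=\tfrac12\,\mathbb E\|y-\widehat A(x)-\xi\|_G^2+\mathbb E\log\int_X \exp\big(-\tfrac12\|y-\widehat A(x')-\xi\|_G^2\big)\,\mu_0(dx'),\tag{1.1}
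$$
where $\|w\|_G^2=w^\top Gw$. We call
$$
\Delta(\theta)=\mathcal J(\theta_*)-\mathcal J(\theta)
$$
the *gain* of $\theta$ over EEA.

For a linear surrogate and a Gaussian prior, the inner integral in (1.1) is explicit. In general, [1] replaces it by a Monte Carlo average and proves that the resulting double-loop estimator is consistent on compact parameter sets [1, Theorem 5.9]. No sample size is given.

One might hope that some estimator is cheap. There are only $m(m+3)/2$ parameters, each simulated datum comes with the unknown that generated it, and only the minimiser of $\mathcal J$ is needed. Moreover, the cost of EEA does not grow as the noise and the model error shrink together. We ask how many evaluations are needed to do better than EEA.

### 1.1 Our contribution

We fix $m$ and assume that $\widehat A$ takes values in $[0,1]^m$ and that $(A-\widehat A)/\delta$ is sub-Gaussian (Assumption 1). The parameters lie in a compact set $K$ scaled by $\delta$. An algorithm may evaluate $A$ at $M$ points and $\widehat A$ at $N\ge M$ further points. Constants depend on $m$, on the scaled size of $K$ and on the accuracy $\eta$, but not on $\delta$.

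- **Lower bound (Theorem 3.1).** If $M\ge2$ and $N\log M\le c\,\delta^{-m}$, there is a random problem on which the mean gain of OAE is at least $m/100$, while that of every adaptive algorithm is at most $\eta$. The prior is standard Gaussian. Its dimension and the Lipschitz constants of both maps are $O(\log(1/\delta))$.
- **Matching upper bound (Theorem 4.1).** If $M\ge C$ and $N\log M\ge C\delta^{-m}$, an estimator based on independent prior draws has expected loss within $\eta$ of the optimum over $K$. The minimax total number of evaluations is therefore of order $\delta^{-m}/\log(1/\delta)$ for $\eta<m/100$ (Corollary 4.3).
- **The double-loop estimator (Proposition 5.1).** With at most $c\,\delta^{-m}$ inner samples per training pair, it fails with probability $1-O(1/M)$ already for $A=\widehat A=\mathrm{id}$ and a uniform prior. This also gives a counterexample to the coercivity asserted in [1, Proposition 4.17].

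### 1.2 Literature overview

Posterior error bounds for EEA are given in [4], and the cost of estimating its moments is addressed in [5]. The bias of nested Monte Carlo and its difficulties at small noise are well known [6, 7], and so is the exponential cost of importance sampling [8]. These results concern particular estimators.

The closest lower bounds concern the *value* of an information functional. Entropy on $q$ symbols takes order $q/\log q$ samples to estimate [9, 10, 11], and a related result holds for the Kullback–Leibler divergence [12]. Estimating the entropy of a Gaussian-smoothed law takes a sample size exponential in the dimension [13]. Such bounds do not control the cost of minimising $\mathcal J$, because the part that is hard to estimate could be independent of $\theta$. We know of no earlier lower bound on the cost of OAE, or of an earlier trade-off between its two evaluation budgets.

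Two of our tools come from this literature. Hiding information by matching moments of Poisson mixtures is the method of [14, 9, 10]. The randomly truncated series in Lemma 4.2, with its Bessel function bound, is the smoothed Good–Toulmin estimator of Orlitsky, Suresh and Wu [15].

*Structure of the paper.* Section 2 proves estimates for $\mathcal J$ that are uniform in $\delta$. Sections 3 and 4 contain the lower and upper bounds. Section 5 treats the double-loop estimator and Section 6 concludes.

## 2 The objective functional at the noise scale

**Assumption 1.** We have $0<\delta\le1$, and the measurable maps $A,\widehat A$ satisfy

- (B1) $\widehat A(x)\in[0,1]^m$ for $\mu_0$-almost every $x$;
- (B2) $\mathbb E^{\mu_0}\exp\big(\|A(x)-\widehat A(x)\|^2/(4\delta^2)\big)\le 2^m$.

Fix $b\ge 7m$ and put
$$
K=\{(\xi,G):\ \|\xi\|\le b\delta,\ \ b^{-1}I\preceq\delta^2G\preceq bI\}.
$$
By (B2) and Jensen's inequality, $\mathbb E\|A(x)-\widehat A(x)\|^2\le3m\delta^2$. Hence $\theta_*\in K$. Throughout, $C$ denotes constants that depend only on $m$ and $b$.

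**Definition 2.1.** An *$(M,N)$-algorithm* knows $\mu_0$ and $\delta$. It evaluates the pair $(A,\widehat A)$ at up to $M$ points and $\widehat A$ alone at up to $N$ points, and returns $\hat\theta\in K$. It may be randomised and may choose all points adaptively.

From now on we measure data in units of $\delta$. We set
$$
u=\widehat A(x)/\delta,\qquad v=(A(x)-\widehat A(x))/\delta,\qquad r=v+\epsilon,\qquad y=u+r,
$$
and write $(\xi,G)$ for $(\xi/\delta,\delta^2G)$, so that $K$ no longer depends on $\delta$. Let $\Lambda$ be the law of $(u,v)$ and $\nu$ the law of $u$. With
$$
\kappa_\theta(w)=e^{-\|w-\xi\|_G^2/2},\qquad Z_\nu(y;\theta)=\int\kappa_\theta(y-u')\,\nu(du'),
$$
the objective becomes
$$
\mathcal J_\Lambda(\theta)=\mathbb E\big[\tfrac12\|r-\xi\|_G^2+\log Z_\nu(y;\theta)\big].
$$
We call $\Lambda$ *admissible* if $u$ is bounded and $\mathbb Ee^{\|v\|^2/4}\le2^m$. In that case $\mathbb Ee^{\|r\|^2/8}\le C$.

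Let $\square(u)$ be the half-open unit lattice cube containing $u$, and let $\pi(u)=\nu(\square(u))$. For a finite measure $\nu'$ and $R\ge0$, define
$$
Z^\circ=\int_{\square(u)}\kappa_\theta(y-u')\,\nu(du'),\qquad Z^R_{\nu'}=\int_{\|u'-u\|\ge R}\kappa_\theta(y-u')\,\nu'(du').
$$

**Lemma 2.2 (Local mass).** There is $s=s(m,b)\in(0,\frac12]$ such that every admissible law satisfies the following.

1. $\mathbb E\sup_K(Z^R_{\nu'}/Z^\circ)^s\le C\big(e^{-R}\nu'(\mathbb R^m)\big)^s$.
2. $\mathbb E\sup_K\log^2(Z_\nu/\pi(u))\le C$.
3. If $\nu$ charges at most $D$ lattice cubes, then $\mathbb E\sup_KZ_\nu^{-s}\le CD^s$.
4. The density of $y$ satisfies $p(y)\le CZ_\nu(y;\theta)^s$ for all $\theta\in K$.

*Proof.* Put $V=\exp(C(1+\|r\|^2))$ with $C$ large. Uniformly on $K$,
$$
\pi(u)/V\le Z^\circ\le\pi(u).\tag{2.1}
$$
We also have $\kappa_\theta(w)\le Ce^{-2\|w\|}$. If $u'\in\square(u)+a$ with $a\in\mathbb Z^m$ and $\|u'-u\|\ge R$, then $2\|y-u'\|\ge R+\|a\|-\sqrt m-2\|r\|$. Therefore
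$$
Z^R_{\nu'}/Z^\circ\le V^2e^{-R}Y,\qquad Y=\sum_{a\in\mathbb Z^m}e^{-\|a\|}\frac{\nu'(\square(u)+a)}{\pi(u)}.
$$
Summing over the possible cubes $\square(u)$ cancels the denominator, so $\mathbb EY\le C\nu'(\mathbb R^m)$.

Choose $s\le1/(10b)$ so small that $\mathbb EV^{4s}\le C$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb E[V^{2s}Y^s]\le C(\mathbb EY)^s$, which proves (1). The same argument with $\mathbb E[1/\pi(u)]\le D$ proves (3). For (2), combine (2.1) with (1) for $\nu'=\nu$ and $R=0$, using $Z_\nu\ge Z^\circ$.

For (4), fix $y$ and use $\frac12\|y-u-v\|^2\ge\frac1{10}\|y-u\|^2-\frac18\|v\|^2$. Since $\kappa_\theta(w)\ge e^{-b\|w\|^2-b^3}$, the same two inequalities give
$$
p(y)\le C\big(\mathbb Ee^{-\|y-u\|^2/5}\big)^{1/2}\le C\big(\mathbb E\kappa_\theta(y-u)^{2s}\big)^{1/2}\le CZ_\nu^s.\qquad\blacksquare
$$

**Proposition 2.3 (Stability).** For admissible laws the following hold.

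1. On $K$, we have $|\Delta_\Lambda|\le C$, and $\mathcal J_\Lambda$ is $C$-Lipschitz.
2. $\sup_K|\Delta_\Lambda-\Delta_{\Lambda'}|\le C\,d_{\rm TV}(\Lambda,\Lambda')^s$.
3. Let $\Lambda=\sum_kw_k\Lambda_k$ be a finite mixture of laws with the same $\theta_*$. If the supports of their $u$-marginals are at mutual distance at least $R>\sqrt m$, then $\sup_K|\Delta_\Lambda-\sum_kw_k\Delta_{\Lambda_k}|\le Ce^{-sR}$.

*Proof.* Put $f(\theta)=\frac12\|r-\xi\|_G^2+\log(Z_\nu/\pi(u))$. Then $\mathcal J_\Lambda-\mathbb Ef$ does not depend on $\theta$, and $\mathbb E\sup_Kf^2\le C$ by Lemma 2.2(2).

(1) Applying this with $2b$ in place of $b$ shows that $\mathcal J_\Lambda$ has oscillation at most $C$ on a fixed neighbourhood of $K$. The function $f$ is the logarithm of an integral of exponentials whose exponents are affine in each of $\xi$ and $G$. Hence $\mathcal J_\Lambda$ is convex in each variable, as observed in [1, Theorem 2.7]. Convexity and bounded oscillation give the Lipschitz bound in each variable.

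(2) Couple the two laws, with the same noise, so that they agree outside an event of probability $\tau=d_{\rm TV}(\Lambda,\Lambda')$. By Cauchy–Schwarz, the EEA parameters differ by at most $C\sqrt\tau$, and the exceptional event contributes at most $C\sqrt\tau$ to either expectation of $f$.

By (1), it remains to compare the two differences $f(\theta_*)-f(\theta)$ where the coupling succeeds. There they differ by at most
$$
2\sup_K\Big|\log\frac{Z_\nu}{Z_{\nu'}}\Big|\le2\sup_K\Big[\log\Big(1+\frac{Z_{|\nu-\nu'|}}{Z_\nu}\Big)+\log\Big(1+\frac{Z_{|\nu-\nu'|}}{Z_{\nu'}}\Big)\Big].
$$
Since $\log(1+t)\le t^s/s$, Lemma 2.2(1) bounds the expectation by $C\tau^s$.

(3) If $u$ comes from component $k$, no other component charges $\square(u)$. Thus $w_kZ_{\nu_k}\ge Z^\circ$ and
$$
0\le\log Z_\nu-\log(w_kZ_{\nu_k})\le\log(1+Z_\nu^R/Z^\circ).
$$
Apply Lemma 2.2(1). The terms $\log w_k$ cancel in the gain. ∎

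**Remark 2.4.** Take the sample mean and covariance of $M$ residuals and project them onto the ranges allowed by $K$. By Proposition 2.3(1), the resulting $\hat\theta$ has $\mathbb E|\Delta(\hat\theta)|\le CM^{-1/2}$. The performance of EEA is therefore available at a cost independent of $\delta$.

## 3 Lower bound for adaptive algorithms

**Theorem 3.1.** For every $\eta>0$ there are $c_0,C_0>0$, depending only on $m,b,\eta$, with the following property. If
$$
2\le M\le N,\qquad N\log M\le c_0\,\delta^{-m},
$$
then there is a probability distribution on finitely many problems satisfying Assumption 1 such that:

1. All the problems have the same standard Gaussian prior and smooth maps $A,\widehat A$. The dimension of $X$ and both Lipschitz constants are at most $C_0\log(1/\delta)$.
2. $\mathbb E\max_K\Delta\ge m/100$.
3. Every $(M,N)$-algorithm satisfies $\mathbb E\,\Delta(\hat\theta)\le\eta$, even if each evaluation also returns all derivatives.

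The expectations are over the problem and the randomness of the algorithm.

We divide the data space into order $\delta^{-m}$ cells. The best correction to EEA will depend on a correlation between the model error and the local geometry of $\nu$. This correlation can only be seen in cells that are hit at least twice. We then add decoy cells of small total mass, which remove almost all evidence from repeated hits.

### 3.1 A single cell

Products of vectors are taken coordinatewise. Fix $R\ge2\sqrt m$. For $z=(z_{i,+},z_{i,-})_{i\le m}\in\{\pm1\}^{2m}$ and $\zeta\in\{\pm1\}^m$, let $\Lambda_{z,\zeta}$ be the law of
$$
u_i=Rz_{i,\sigma_i}+\sigma_i,\qquad v_i=\zeta_ig_i,\qquad\text{where } g\sim\mathcal N(0,I_m),\quad\sigma=\operatorname{sign}g.
$$
The vector $v$ is standard normal, so this law is admissible and $\theta_*=(0,I/2)$. Its $u$-marginal $\nu_z$ does not depend on $\zeta$.

Put $\phi(z)_i=z_{i,+}z_{i,-}$. The two values of $u_i$ are close when $\phi(z)_i=1$ and far apart otherwise. A single draw of $u$ determines $\sigma$ and one sign from each pair $(z_{i,+},z_{i,-})$. If $z$ is uniform, this draw is therefore independent of $\phi(z)$.

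For $\omega\in\{\pm1\}^m$ and uniform $z$, define
$$
\bar\Delta_\omega(\theta)=\mathbb E_z\,\Delta_{\Lambda_{z,\omega\phi(z)}}(\theta).
$$

**Lemma 3.2.** Let $\omega$ be uniform. Then $\mathbb E_\omega\bar\Delta_\omega(\theta)\le0$ for every fixed $\theta$. For all sufficiently large $R$, we have $\mathbb E_\omega\max_K\bar\Delta_\omega\ge m/80$.

*Proof.* Fix $z$. Among laws with $u$-marginal $\nu_z$, the objective is linear in the law. Averaging over $\omega$ makes $v$ standard normal and independent of $u$. For that law the likelihood with parameter $\theta_*$ is exact, so $\theta_*$ minimises the objective. This proves the first claim.

For the second, take $\xi=0$ and $G$ diagonal, with $G_{ii}=1/7$ if $\omega_i=-1$ and $G_{ii}=1/2$ otherwise. The coordinates are independent, so the gain is a sum of one-dimensional gains. Coordinates with $\omega_i=1$ contribute zero.

If $\phi(z)_i=-1$, the two atoms are at least $2R-2$ apart. For both values of $G_{ii}$, the one-dimensional objective then tends to $-\log2$ as $R\to\infty$, by dominated convergence. These coordinates contribute $o(1)$.

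The remaining case, $\omega_i=-1$ and $\phi(z)_i=1$, has probability $1/4$. With $w=1-|g_1|+\epsilon_1$, the objective at precision $\gamma$ is
$$
j(\gamma)=\mathbb E\log\frac{1+e^{-2\gamma w}}2=-\gamma\,\mathbb Ew+\mathbb E\log\cosh(\gamma w).
$$
Writing $a=\mathbb E|g_1|=0.79788\ldots$, we have
$$
\mathbb Ew=1-a,\qquad\mathbb Ew^2=3-2a,\qquad\mathbb Ew^4=25-24a.
$$
The inequalities $t^2/2-t^4/12\le\log\cosh t\le t^2/2$ give $j(1/2)>0.043$ and $j(1/7)<-0.014$. The mean gain is thus at least $(0.057/4-o(1))m$, which exceeds $m/80$ for large $R$. ∎

### 3.2 Decoys

Each cell will have a mass $t$, a geometry $z$ and a label $\psi$.

**Lemma 3.3.** Let $d\ge1$ be an integer, $T\ge1$ and $0<\lambda\le1/(20Td)$. There is a finitely supported random triple $(t,z,\psi)$, with $t\ge1$, $z$ uniform and $\psi\in\{\pm1\}^m$, such that:

1. $\psi=\phi(z)$ whenever $t=1$, and $\mathbb E[t\mathbf 1_{t>1}]\le C/T$.
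2. Suppose we observe $\ell\sim\mathrm{Poi}(\lambda t)$ independent draws from $\nu_z$. For every possible observation, the conditional law of $\psi$ is within $4e^{-d/4}$ of uniform in total variation.

*Proof.* Put $t_j=1+Tj^2$ for $0\le j\le d$ and $t_{d+1}=2t_d$. Let
$$
a_0=1,\qquad a_j=2(-1)^j\binom{2d}{d-j}\Big/\binom{2d}d\quad(1\le j\le d).
$$
The central difference of order $2d$ annihilates polynomials of degree less than $2d$. Hence
$$
\sum_{j=0}^da_jt_j^{\,i}=0\qquad(0\le i\le d-1).\tag{3.1}
$$
Moreover, for $j\ge1$,
$$
|a_j|=2\prod_{i=1}^j\Big(1-\frac j{d+i}\Big)\le2e^{-j^2/(2d)}\le2e^{-\lambda(t_j-1)}.
$$

Define $(p_0,\beta_0)=(1,1)$, $(p_{d+1},\beta_{d+1})=(t_{d+1}^{-2},0)$ and
$$
p_j=2^m|a_j|e^{\lambda(t_j-1)}t_j^{-2},\qquad\beta_j=(-1)^j2^{-m}\qquad(1\le j\le d).
$$
Take $t=t_j$ with probability proportional to $p_j$, independently of $z$, and set $\beta=\beta_j$. Given $(t,z)$, assign to each value of $\psi$ the probability
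$$
2^{-m}+\beta\big(\mathbf 1_{\psi=\phi(z)}-2^{-m}\big).
$$
These numbers are non-negative and sum to one. Claim (1) follows from $\sum_jp_j\ge1$ and
$$
\sum_{j=1}^{d+1}p_jt_j\le2^{m+1}\sum_{j\ge1}\frac1{Tj^2}+\frac1T.
$$

The number of draws depends only on $t$, and their positions depend only on $z$. Thus $t$ and $z$ remain independent given the observation, and the conditional probability of $\psi$ is
$$
2^{-m}+\mathbb E[\beta\mid\ell]\,\big(\mathbb P(\phi(z)=\psi\mid\text{positions})-2^{-m}\big).
$$
The last bracket vanishes if $\ell\le1$. For $\ell\ge2$, Bayes' formula gives
$$
\mathbb E[\beta\mid\ell]=\frac{e^{-\lambda}\sum_{j=0}^da_jt_j^{\ell-2}}{\sum_{j=0}^{d+1}p_je^{-\lambda t_j}t_j^\ell}.
$$
By (3.1), this is zero for $2\le\ell\le d+1$. For larger $\ell$, keep only the last term of the denominator. Since $\lambda t_{d+1}\le4\lambda Td^2\le d/5$,
$$
|\mathbb E[\beta\mid\ell]|\le(2d+1)2^{-d}e^{d/5}\le4e^{-d/4}.\qquad\blacksquare
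$$

Because (2) holds for every observation, an algorithm cannot avoid it by choosing the cells in which it evaluates $A$.

### 3.3 Proof of Theorem 3.1

We choose $R$ and $T\ge4$ large in terms of $m,b,\eta$, and then $c_0$ small. Put
$$
q=\lfloor1/(5R\delta)\rfloor^m,\qquad d=\lceil4\log(MT)\rceil,\qquad\lambda=NT/q.
$$
The hypothesis implies $\delta^m\le c_0$. For small $c_0$, the number $q$ is therefore as large as we wish, and $q\ge(10R\delta)^{-m}$. Since $M\ge2$, the hypothesis also gives $\lambda Td\le1/20$ for small $c_0$.

**A random law.** Place $q$ cubes of side $5R$ with disjoint interiors in $[0,1/\delta]^m$. These are the cells. Draw independent triples $(t^{(k)},z^{(k)},\psi^{(k)})$, $k\le q$, from Lemma 3.3, and an independent uniform $\omega$. Let $\Lambda^{(k)}$ be $\Lambda_{z^{(k)},\omega\psi^{(k)}}$ with $u$ translated to the centre of cell $k$. Set
$$
\Lambda=\sum_k\frac{t^{(k)}}S\Lambda^{(k)},\qquad S=\sum_kt^{(k)}\ge q.
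$$

The components are at least $R$ apart, so Proposition 2.3(3) applies. In the resulting sum of gains, replace each weight by $1/q$ and each $\psi^{(k)}$ by $\phi(z^{(k)})$. This changes the sum by at most $Cq^{-1}\sum_kt^{(k)}\mathbf 1_{t^{(k)}>1}$. The empirical law of the $z^{(k)}$ is within $Cq^{-1/2}$ of uniform in expected total variation. Hence
$$
\mathbb E\sup_K|\Delta_\Lambda-\bar\Delta_\omega|\le C(e^{-sR}+T^{-1}+q^{-1/2}).\tag{3.2}
$$

**Realisation under a Gaussian prior.** Let $n=\lceil2\log_2q\rceil$. Given $\Lambda$, draw independent copies $(U_\tau,\Sigma_\tau)$ of $(u,\operatorname{sign}v)$, one for each $\tau\in\{\pm1\}^n$. Let $x=(x',x'')$ be standard Gaussian on $\mathbb R^n\times\mathbb R^m$.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that vanishes near the coordinate hyperplanes, equals one where $\min_i|x_i'|\ge1/(nT)$, and is $CnT$-Lipschitz. It can be obtained by mollifying a function of $\min_i|x'_i|$. Choose also a smooth, bounded, Lipschitz function $\varrho$ with $0\le\varrho(w)\le|w|$ and $\varrho(w)=|w|$ for $1/T\le|w|\le T$. With $\tau=\operatorname{sign}x'$, define
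$$
\widehat A(x)=\delta\chi(x')U_\tau,\qquad A(x)=\widehat A(x)+\delta\chi(x')\,\Sigma_\tau\,\big(\varrho(x_i'')\big)_{i\le m}.
$$
These maps satisfy Assumption 1 and claim (1).

Under $\Lambda$, the vector $(|v_i|)_i$ has the law of $(|x_i''|)_i$ and is independent of $(u,\operatorname{sign}v)$. The latter pair takes at most $2^mq$ values. Its empirical law over the $2^n\ge q^2$ orthants is thus within $Cq^{-1/2}$ of its true law in expected total variation. The cut-offs act on a set of prior mass at most $C/T$. By Proposition 2.3(2), Jensen's inequality and (3.2), the gain $\Delta$ of the realised problem satisfies
$$
\mathbb E\sup_K|\Delta-\bar\Delta_\omega|\le C(e^{-sR}+T^{-s}+q^{-s/2})\le\min\{\eta/2,\ m/400\}.\tag{3.3}
$$
Claim (2) now follows from Lemma 3.2.

**Information available to an algorithm.** We strengthen the evaluations. A surrogate evaluation in orthant $\tau$ reveals $U_\tau$. An accurate evaluation also reveals $\omega\psi^{(k)}$, where $k$ is the cell containing $U_\tau$. Together these determine $\Sigma_\tau$. Each answer therefore determines the evaluated map, with all its derivatives, on the whole orthant.

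At most $2N$ orthants are visited. Given $\Lambda$, the values $U_\tau$ in order of first visit can be taken from an independent sequence with law $\nu$. We reveal the first $N'$ terms of this sequence in advance, where $N'\sim\mathrm{Poi}(\lambda S)$. Since $\lambda S\ge NT\ge4N$, Chebyshev's inequality gives $\mathbb P(N'<2N)\le4/T$.

The revealed list is independent of $\omega$. Its likelihood factorises over the cells, and its part in each cell is the observation in Lemma 3.3(2). Conditionally on the list and on $\omega$, the labels $\omega\psi^{(k)}$ are therefore independent, and each is within $4e^{-d/4}$ of uniform.

The algorithm requests at most $M$ labels. Couple them, one request at a time, with independent uniform labels. The coupling fails with probability at most $4Me^{-d/4}\le4/T$.

Let $\hat\theta_0$ be the output obtained from the list and the uniform labels, with a fixed default in $K$ if $N'<2N$. Then $\hat\theta_0$ is independent of $\omega$, and the laws of $(\omega,\hat\theta)$ and $(\omega,\hat\theta_0)$ are within $8/T$ in total variation. Lemma 3.2 and Proposition 2.3(1) yield
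$$
\mathbb E\bar\Delta_\omega(\hat\theta)\le\mathbb E\bar\Delta_\omega(\hat\theta_0)+C/T\le C/T\le\eta/2.
$$
Together with (3.3), this proves claim (3). ∎

**Remark 3.4.** The lower bound also applies to known linear maps when the prior is available only through samples. Take the law of $(\widehat A(x),A(x))$ above as a prior on $\mathbb R^{2m}$, with the two coordinate projections as the maps. The objective is unchanged, and a draw from this prior can be simulated by one accurate evaluation. Hence claims (2) and (3) hold for estimators that use $N\ge2$ draws with $N\log N\le c_0\delta^{-m}$.

## 4 A matching estimator

**Theorem 4.1.** For every $\eta>0$ there is $C_1=C_1(m,b,\eta)$ with the following property. If
$$
C_1\le M\le N,\qquad N\log M\ge C_1\delta^{-m},
$$
then some $(M,N)$-algorithm, which evaluates the maps only at independent prior draws, satisfies
$$
\mathbb E\,\mathcal J(\hat\theta)-\min_K\mathcal J\le\eta
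$$
for every problem satisfying Assumption 1. The factor $\delta^{-m}$ can be replaced by the number $D$ of cubes of the lattice $\delta\mathbb Z^m$ charged by the law of $\widehat A(x)$.

Near the threshold, a typical datum may have no surrogate sample nearby. The following lemma estimates the logarithm of a Poisson mean with small bias even when that mean is much less than one. The price is a large variance, which the $M$ training pairs average out.

For $h,\rho\ge1$ and $H_\ell=\sum_{i=1}^\ell1/i$, define
$$
\varphi(\ell)=H_\ell-\int_1^h(1-t)^\ell\,\mathbb P\big(\mathrm{Poi}(\rho h/t)\ge\ell\big)\frac{dt}t.
$$

**Lemma 4.2.** With $B=e^{3\rho h}$, we have $|\varphi(\ell)-H_\ell|\le B2^{-\ell}$. If $\ell\sim\mathrm{Poi}(w)$ with $w>0$, then
$$
|\mathbb E\varphi(\ell)-\log w-\gamma_E|\le e^{-\rho}+\log\Big(1+\frac1{hw}\Big),
$$
where $\gamma_E$ is Euler's constant.

*Proof.* Fix $t\in[1,h]$, put $a=\rho h/t$, and let $P\sim\mathrm{Poi}(a)$. Markov's inequality gives
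$$
t^\ell\,\mathbb P(P\ge\ell)\le2^{-\ell}\,\mathbb E(2t)^P\le2^{-\ell}e^{2\rho h}.
$$
Integration in $t$ proves the first bound.

For the bias we follow [15]. Differentiation verifies that, for integers $k\ge0$ and $\tau\ge0$,
$$
\sum_{i=0}^k\frac{(-\tau)^i}{i!}-e^{-\tau}=\int_0^\tau e^{\tau'-\tau}\frac{(-\tau')^k}{k!}\,d\tau'.
$$
Moreover, $\mathbb E[(-\tau')^P/P!]=e^{-a}J_0(2\sqrt{a\tau'})$, and the Bessel function satisfies $|J_0|\le1$. Take $k=P$ and $\tau=(t-1)w$, average over $P$, and multiply by $e^{-w}$. This gives
$$
\Big|\sum_{i\ge0}e^{-w}\frac{w^i}{i!}(1-t)^i\,\mathbb P(P\ge i)-e^{-tw}\Big|\le e^{-\rho h/t}.
$$
The integral of the right-hand side against $dt/t$ over $[1,h]$ is at most $e^{-\rho}$.

Finally, the classical formula for the exponential integral gives
$$
\mathbb EH_\ell=\int_0^1\frac{1-e^{-tw}}t\,dt=\log w+\gamma_E+\int_1^\infty e^{-tw}\frac{dt}t.
$$
After subtracting the integral over $[1,h]$, what remains of the last term is at most $\int_{hw}^\infty\frac{dt}{t(1+t)}=\log(1+1/(hw))$. ∎

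*Proof of Theorem 4.1.* Since $D\le(2/\delta)^m$, it suffices to prove the last assertion.

**The estimator.** Put $\bar N=N/2$. Draw $M$ independent training pairs $(u_j,y_j)$, with residuals $r_j=y_j-u_j$. Independently, draw a Poisson process $\mathcal U=\{u_i'\}$ with intensity $\bar N\nu$. If it would require more than $N$ evaluations, return any point of $K$. This has probability at most $2/N$ and adds at most $C/N$ to the expected loss, so we analyse the untruncated process.

With independent uniform variables $V_{ij}$ on $[0,1]$, set
$$
\ell_j(\theta)=\#\{i:V_{ij}\le\kappa_\theta(y_j-u_i')\},\qquad
\widetilde{\mathcal J}(\theta)=\frac1M\sum_{j=1}^M\Big[\tfrac12\|r_j-\xi\|_G^2+\varphi(\ell_j(\theta))\Big].
$$
By Proposition 2.3(1), there is a finite set $K'\subset K$, depending only on $m,b,\eta$, such that $\min_{K'}\mathcal J\le\min_K\mathcal J+\eta/2$. Let $\hat\theta$ minimise $\widetilde{\mathcal J}$ over $K'$.

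For the analysis, fix $\theta$ and put
$$
W_j=\tfrac12\|r_j-\xi\|_G^2+\varphi(\ell_j)-\log(1+\bar N\pi(u_j)).
$$
The last term does not depend on $\theta$, so $\hat\theta$ also minimises the average $\overline W(\theta)$ of the $W_j$.

**Bias.** Given $(u_j,y_j)$, the count $\ell_j$ is Poisson with mean $w=\bar NZ_\nu(y_j;\theta)$. Lemmas 4.2 and 2.2(3) give a number $c_\Lambda$, not depending on $\theta$, such that
$$
|\mathbb EW_j-\mathcal J(\theta)-c_\Lambda|\le e^{-\rho}+C\big(D/(Nh)\big)^s.\tag{4.1}
$$

**Variance from the training pairs.** We use three bounds. First, $|\varphi(\ell)-\log(1+\ell)|\le B+1$. Second, for $\ell\sim\mathrm{Poi}(w)$,
$$
\mathbb E\log^2\frac{1+\ell}{1+w}\le\mathbb E\Big[\frac{1+\ell}{1+w}+\frac{1+w}{1+\ell}\Big]\le3.
$$
Third, $|\log(1+\bar NZ_\nu)-\log(1+\bar N\pi(u))|\le|\log(Z_\nu/\pi(u))|$.

Lemma 2.2(2) now yields $\mathbb EW_j^2\le CB^2$. Given $\mathcal U$, the $W_j$ are independent and identically distributed, so
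$$
\mathbb E\operatorname{Var}(\overline W\mid\mathcal U)\le CB^2/M.\tag{4.2}
$$

**Variance from the shared surrogate sample.** Let $F(\mathcal U)=\mathbb E[W_1\mid\mathcal U]$, and let $\partial_aF$ be the change in $F$ when a point $a$ is added to $\mathcal U$. The Poincaré inequality for square-integrable functions of a Poisson process [16, Theorem 18.7] states that
$$
\operatorname{Var}F\le\bar N\int\mathbb E(\partial_aF)^2\,\nu(da).
$$
The new point raises $\ell_1$ by one with probability $\kappa_\theta(y_1-a)$. We have $|\varphi(\ell+1)-\varphi(\ell)|\le3B/(1+\ell)$, and $\mathbb E(1+\ell)^{-2}\le\min\{1,2/w^2\}$ for $\ell\sim\mathrm{Poi}(w)$. The Minkowski and Jensen inequalities give
$$
\big(\mathbb E(\partial_aF)^2\big)^{1/2}\le5B\,I(a),\qquad I(a)=\int p(y)\kappa_\theta(y-a)\min\Big\{1,\frac1{\bar NZ_\nu(y;\theta)}\Big\}dy.
$$
Fubini's theorem gives $\bar N\int I\,d\nu\le1$. Lemma 2.2(4) and $\int\kappa_\theta\le C$ give $\sup I\le C\bar N^{-s}$. Consequently,
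$$
\operatorname{Var}F\le CB^2N^{-s}.\tag{4.3}
$$

**Choice of parameters.** Since $M\le N$, estimates (4.1)–(4.3) imply
$$
\mathbb E\mathcal J(\hat\theta)-\min_K\mathcal J\le\frac\eta2+C|K'|\Big(e^{-\rho}+\big(D/(Nh)\big)^s+BM^{-s/2}\Big).
$$
Fix $\rho\ge1$ with $C|K'|e^{-\rho}\le\eta/4$, and take $h=s\log M/(12\rho)$. Then $B=M^{s/4}$. If $C_1$ is large, $M\ge C_1$ and $N\log M\ge C_1D$, then $h\ge1$ and the other two error terms total at most $\eta/4$. ∎

**Corollary 4.3.** Fix $0<\eta<m/100$. Let $Q(\delta)$ be the least total number of evaluations with which an algorithm can guarantee $\mathbb E\mathcal J(\hat\theta)-\min_K\mathcal J\le\eta$ under Assumption 1. As $\delta\to0$,
$$
Q(\delta)\asymp\frac{\delta^{-m}}{\log(1/\delta)},
$$
with constants depending only on $m,b,\eta$.

*Proof.* An algorithm with at most $Q\ge2$ evaluations is a $(Q,Q)$-algorithm. Theorem 3.1, applied with an accuracy smaller than $m/100-\eta$, forces $Q\log Q>c_0\delta^{-m}$. For the upper bound, take $M=N$ in Theorem 4.1. ∎

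## 5 The double-loop estimator

The estimator of [1, Definition 5.6] draws $L$ fresh samples $u_{ij}\sim\nu$ for each of the $M$ training pairs. In our units, and up to a constant, it minimises
$$
\widehat{\mathcal J}_\alpha^{M,L}(\theta)=\alpha(\operatorname{tr}G-\log\det G)+\frac1M\sum_{j=1}^M\Big[\tfrac12\|r_j-\xi\|_G^2+\log\frac1L\sum_{i=1}^L\kappa_\theta(y_j-u_{ij})\Big].
$$

**Proposition 5.1.** Let $\mu_0$ be uniform on $[0,1]^m$, let $A=\widehat A=\mathrm{id}$, and let $\alpha\ge0$. There is $c=c(m,b,\alpha)>0$ such that, for $1\le L\le c\,\delta^{-m}$, the following hold with probability at least $1-C/M$.

1. $\widehat{\mathcal J}_\alpha^{M,L}$ is unbounded below on $\mathbb R^m\times\{G\succ0\}$.
2. Each of its minimisers over $K$ has gain at most $-b/4$.

*Proof.* Let $R>b$, and call $j$ isolated if $\|y_j-u_{ij}\|\ge R$ for every $i$. The density of $\nu$ is at most $\delta^m$. If $L(2R\delta)^m\le1/2$, each $j$ is therefore isolated with probability at least $1/2$, independently of the others. By Chebyshev's inequality, with probability at least $1-C/M$, at least a quarter of the indices are isolated and $M^{-1}\sum_j\|r_j\|^2\le2m$.

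Work on this event, and take $(\xi,G)\in K$ and $\tau\ge1$. Along the ray $(\xi,\tau G)$, the derivative of the $j$th logarithm is a weighted mean of the numbers $-\frac12\|y_j-u_{ij}-\xi\|_G^2$. Hence
$$
\partial_\tau\widehat{\mathcal J}_\alpha^{M,L}(\xi,\tau G)\le\alpha mb+C-\frac{(R-b)^2}{8b}\le-1
$$
for a suitable $R=R(m,b,\alpha)$. This proves (1). It also shows that at every minimiser over $K$, the largest eigenvalue of $G$ equals $b$.

As $\delta\to0$, the distance from $u$ to the boundary of $[0,1/\delta]^m$ tends to infinity in probability. Thus $Z_\nu/\pi(u)\to\int\kappa_\theta$ in probability, and Lemma 2.2(2) gives uniform integrability of its logarithm. Since $\theta_*=(0,I)$,
$$
\Delta(\xi,G)\to-\tfrac12\big(\|\xi\|_G^2+\operatorname{tr}G-m-\log\det G\big).
$$
The convergence is uniform on $K$ by Proposition 2.3(1). If $G$ has the eigenvalue $b\ge7$, the limit is at most $-\frac12(b-1-\log b)<-b/4$. As $\delta^m\le c$, decreasing $c$ proves (2). ∎

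For large $M$, the double-loop estimator thus needs order $M\delta^{-m}$ surrogate evaluations on this example, whereas Theorem 4.1 needs order $\max\{M,\delta^{-m}/\log M\}$.

**Remark 5.2.** Proposition 4.17 of [1] asserts that the regularised empirical objective is coercive under two conditions. Each inner sample must affinely span $\mathbb R^m$, and its convex hull must contain the mean of the outer surrogate values in its interior. In the example above, these events do not depend on $\delta$, and for fixed $M$ their probability tends to one as $L\to\infty$. Choosing $M$ large, then $L$ large, then $\delta$ small gives a counterexample to that assertion. The consistency result [1, Theorem 5.9], which fixes $\delta$ and a compact parameter set, is unaffected.

## 6 Conclusions

Under Assumption 1, with $m$ fixed, parameters in $K$ and $N\ge M$ both above a constant, the worst-case cost of OAE is governed by $N\log M\asymp\delta^{-m}$. Below this threshold, there are random problems on which no algorithm improves appreciably on EEA, although OAE does. Above it, independent prior draws suffice. Adaptive sampling and derivative information can therefore save only a constant factor in the worst case.

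We have not tracked the dependence of the constants on $m$, $b$ and $\eta$. The lower bound does not apply to a linear surrogate with a known Gaussian prior, where the inner integral is explicit. Our Gaussian examples also have dimension and Lipschitz constants that grow logarithmically in $1/\delta$. The complexity when both stay bounded remains open.
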